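\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{A classification of stable learning rules\\ for Fragile multi-CPR Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

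\begin{abstract}
In a Fragile multi-CPR Game each player divides an endowment among $m$ common-pool resources that may fail when overused. We ask which learning rules keep the equilibrium stable. We allow arbitrary capacities and player-specific, decreasing, concave returns. We consider smooth continuous-time rules, with finite-dimensional memory, in which a player reacts only to the payoffs offered by the resources that are still profitable to her. Our main result classifies all such rules under which no regular equilibrium is linearly unstable. To first order, all players whose endowment is exhausted must act on one and the same forecast of the total investments, given by a positive real filter. Consequently, fictitious play with any fixed linear filter fails in some game, and so does every rule driven by marginal utilities alone. For players without memory whose endowment is exhausted, a single rule survives, to first order and up to a common speed. That rule converges globally, and it stays locally stable in all games only if the speeds of the players agree within a factor $1+\Theta(1/m)$. Finally, in the original model of Pelekis et al., with common returns and unit capacities, any two distinct forecasting filters destabilize some game.
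\end{abstract}

\section{Prologue, related work and main results}

This article is about how the users of several common-pool resources (CPRs) can find an equilibrium. Hota, Garg and Sundaram~\cite{Hota} studied prospect-theoretic players who invest in one CPR, whose probability of failure grows with the total investment. They proved that the equilibrium is unique and that best response dynamics converge to it. Pelekis et al.~\cite{Pelekis} introduced the \emph{Fragile multi-CPR Game}, in which an endowment is divided among several CPRs. They found that best responses are of two types, according to whether some of the endowment is left over (Type~I) or not (Type~II). They identified Type~II as the obstacle to the monotonicity arguments of~\cite{Hota}, and conjectured that best response dynamics converge nevertheless.

The game is a close relative of atomic splittable routing on parallel links, for which uniqueness of the equilibrium goes back to Orda, Rom and Shimkin~\cite{ORS}; see~\cite{HarksB} for a recent extension. Learning in such games has been studied one dynamics at a time. Brun, Prabhu and Seregina~\cite{Brun} treat sequential best responses for two players and for linear costs. Harks~\cite{HarksA} determines the classes of costs for which regularized Frank--Wolfe dynamics are always stable. Ghosh~\cite{Ghosh} shows that, with user-specific delays, continuous best response dynamics converge for two users or two links, and may fail for three users and four links.

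We fix the class of games instead, and classify the dynamics. For unrestricted games there is the impossibility theorem of Hart and Mas-Colell~\cite{Hart}. The closest results that we know of are the converse passivity theorems for contractive population games~\cite{AGS,Mabrok}; see also~\cite{Pates}. There, stability in a whole class of games imposes an inequality on the transfer function of a learner. Here it imposes an inequality on players of Type~I, but an \emph{identity} on players of Type~II. Their first order behaviour is determined by a single scalar function, which all of them must share.

\subsection{Fragile multi-CPR game}

Write $[n]=\{1,\dots,n\}$ and $C_m=\{x\in[0,1]^m:\sum_j x_j\le 1\}$. Player $i\in[n]$ chooses $\xb_i=(x_{ij})_{j\in [m]}\in C_m$. The \emph{load} of the $j$-th CPR is $X_j=\sum_i x_{ij}$, and the utility of player $i$ is
\[
\mV_i=\sum_{j\in[m]}x_{ij}^{a_i}\,\mF_{ij}(X_j),
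\]
where $\mF_{ij}:[0,\infty)\to\mathbb R$ is her \emph{effective rate of return}. By a \emph{game} we always mean one that satisfies the following.

\begin{assumption}\label{ass}
For all $i,j$ we have $a_i\in(0,1]$, and there is $\omega_{ij}>0$ such that $\mF_{ij}(\omega_{ij})=0$ and $\mF_{ij}<0$ on $(\omega_{ij},\infty)$. On $[0,\omega_{ij}]$ the function $\mF_{ij}$ is $C^2$ and $\mF_{ij}',\mF_{ij}''<0$.
\end{assumption}

We call a game \emph{original} if moreover, as in~\cite{Pelekis},
\[
\mF_{ij}=(\mR_j-1)^{a_i}(1-p_j)-k_i\,p_j .
\]
Here $k_i>0$ measures loss aversion, $\mR_j>1$ is the rate of return, and the failure probability $p_j$ vanishes at $0$ and equals $1$ on $[1,\infty)$. Thus Assumption~\ref{ass} enlarges the original model by allowing player-specific returns and arbitrary capacities.

For $x>0$ and $X\geq 0$ put
\[
g_{ij}(x,X)=a_ix^{a_i-1}\mF_{ij}(\bar X)+x^{a_i}\mF_{ij}'(\bar X),\qquad \bar X=\min\{X,\omega_{ij}\},
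\]
and let $g_{ij}(0,X)\in[0,\infty]$ be the limit as $x\to0$. For $X<\omega_{ij}$ this is the marginal utility of a player who holds $x$ out of a load $X$. It is strictly decreasing in $x$ and non-increasing in $X$. The \emph{fitted response} of player $i$ to a load vector $X\in[0,\infty)^m$ is
\[
r_i(X)=\arg\max_{x\in C_m}\ \sum_{j\in[m]}\int_0^{x_j}g_{ij}(z,X_j)\,dz .
\]
In other words, it is the investment that satisfies her first order conditions when the loads, \emph{her own share included}, are $X$. This is a vector version of Selten's fitting-in function~\cite{Selten}, and of the auxiliary functions in~\cite[Section~5]{Pelekis}. The \emph{fitted dynamics} with speeds $c_i>0$ are
\begin{equation}\label{fitted}
\dot\xb_i=c_i\,\big(r_i(X)-\xb_i\big),\qquad X=\sum_{k\in[n]}\xb_k .
\end{equation}

\begin{proposition}\label{global}
Every game has exactly one Nash equilibrium, $\xb^*$. If $c_i=c$ for all $i$, then every solution of~\eqref{fitted} in $C_m^n$ converges to $\xb^*$, and its loads satisfy
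\[
\|X(t)-X^*\|_1\le e^{-ct}\,\|X(0)-X^*\|_1 .
\]
\end{proposition}

The proof is short and its ingredients are known: the comparison argument of~\cite{ORS}, and contraction of the aggregate, which is used for logit dynamics in~\cite{CC}. The Generalized Nash equilibria of~\cite{Pelekis} are the Nash equilibria (see Lemma~\ref{kkt}), so under Assumption~\ref{ass} the proposition contains Conjectures~1--3 of that paper. Our subject is the converse. We ask what else players could do, and whether they need to move at the same speed.

\subsection{Learning rules}

Suppose that the opponents of player $i$ invest a total of $y_j$ in the $j$-th CPR. As in~\cite{Pelekis}, this CPR is \emph{active} for her if $y_j<\omega_{ij}$. Her \emph{position} is the tuple $(a;f_1,\dots,f_q)$, where $a=a_i$ and $f_1,\dots,f_q$ are the functions $z\mapsto\mF_{ij}(y_j+z)$, $z\ge0$, of her active CPRs, listed in any order. Players without active CPRs invest nothing and will be ignored.

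A position has a unique best response $x\in C_q$, with a Lagrange multiplier $\lambda\ge0$ for the endowment. We call $j$ \emph{effective} if $x_j>0$. The position is \emph{regular} if $f_j(0)<\lambda$ for all $j$ that are not effective, and either
\[
\sum_j x_j<1\quad\text{(\emph{Type~I})},\qquad\text{or}\qquad \sum_jx_j=1\text{ and }\lambda>0\quad\text{(\emph{Type~II})}.
\]
An equilibrium is \emph{regular} if all players are in regular positions and no equality $y_j=\omega_{ij}$ holds. At a regular position the fitted response is differentiable (Lemma~\ref{linear}), and we denote its derivative by $-A$.

\begin{definition}
A \emph{learner} for a regular position is a $C^1$ system
\[
\dot w=\Phi(w,\eta),\qquad x=H(w)\in C_q .
\]
The state $w$ ranges over a neighbourhood of $0$ in some Euclidean space. The input $\eta\in\mathbb R^q$, also near $0$, is the change in the investments of the opponents. We require that $\Phi(0,0)=0$, that $\partial_w\Phi(0,0)$ is invertible, and that for all small constant $\eta\ge0$ the investment at the nearby rest point is the best response to the functions $f_j(\eta_j+\cdot)$.
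\end{definition}

The state may hold past investments, beliefs, scores or momentum. Only the matrices
\[
M=\partial_w\Phi(0,0),\qquad B=\partial_\eta\Phi(0,0),\qquad Q=H'(0)
\]
will matter. Let $\xi=Qw$ be the first order change of the investment and $u=\xi+\eta$ that of the loads. To first order $\dot w=Nw+Bu$, where $N=M-BQ$. The \emph{transfer matrix} of the learner is
\[
G(s)=-Q(sI-N)^{-1}B ,
\]
so that $\xi=-G(s)u$ for signals proportional to $e^{st}$. Let $\HH=\{s\in\mathbb C:\re s>0\}$.

\begin{definition}
A \emph{rule} is a set $\mL$ of learners that contains at least one learner for each regular position. Suppose that, at a regular equilibrium, each player uses a learner for her position. The equilibrium is \emph{unstable} if the Jacobian of the coupled system has an eigenvalue in $\HH$. The rule is \emph{universally stable} if this never happens with learners from $\mL$.
\end{definition}

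The learners may depend on the position in an arbitrary, even discontinuous, way. The informational restriction is that they depend on nothing else. In particular, they are not tuned to the number of players, to inactive CPRs, or to the player's share of a load.

A \emph{filter} is a real rational function $\varphi$ without poles in $\HH$, with $\varphi(0)=1$ and $\varphi(\infty)=0$. It describes a linear forecast of a signal from its past; for example, $c/(s+c)$ is exponential smoothing. A filter is \emph{positive real} if $\re\varphi>0$ on $\HH$. Here are three families of rules.
\begin{itemize}
\item \emph{Forecast rules.} The player passes the loads through a filter $\varphi$ (in a minimal realization) and plays her fitted response to the result. Then $G=\varphi A$.
\item \emph{Belief rules.} The player passes the investments of her opponents through a fixed filter $\kappa$ and plays a best response to the result. For $\kappa=1/(s+1)$ this is continuous-time fictitious play against the average past investments, on a logarithmic time scale.
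\item \emph{Gradient rules.} Here $\dot w=\Psi(w,\nabla)$, where $\nabla$ is the current vector of the player's marginal utilities. The maps $\Psi$ and $H$ depend on the position only through the best response and the marginal utilities there. Examples are projected gradient ascent, replicator dynamics and mirror ascent, with or without momentum, on the face of $C_q$ that contains the best response.
\end{itemize}

\subsection{Main results}

\begin{theorem}\label{main}
A rule is universally stable if and only if the matrix $N$ of each of its learners has no eigenvalue in $\HH$, and there is a single positive real filter $\varphi$ for which the following hold.
\begin{enumerate}
\item Every learner of Type~II satisfies $G(s)=\varphi(s)A$.
\item Every learner of Type~I satisfies
\begin{equation}\label{dom}
\re\frac{G_{kk}(s)}{\varphi(s)}\ \ge\ \sum_{j\ne k}\left|\frac{G_{jk}(s)}{\varphi(s)}\right|\qquad\text{for all $k$ and all } s\in\HH .
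\end{equation}
\end{enumerate}
\end{theorem}

In other words, whatever a player of Type~II remembers or computes, to first order she has to play the fitted response to a forecast of the loads. The method of forecasting cannot depend on the player or on the CPR. Conversely, every positive real filter gives a universally stable forecast rule.

Call a learner of Type~II \emph{memoryless} if its state is its investment, that is, if $H$ is an affine chart of the smallest face of $C_q$ containing the best response.

\begin{corollary}\label{cor}
No belief rule and no gradient rule is universally stable. If all learners of Type~II in a universally stable rule are memoryless, then there is one $c>0$ such that each of them has, on its face, the same linearization as~\eqref{fitted} with speed $c$.
\end{corollary}

When the number of CPRs is bounded, some disagreement is harmless. The next result determines its order of magnitude for the fitted dynamics, independently of the number of players.

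\begin{theorem}\label{speeds}
Consider the dynamics~\eqref{fitted} in games with $m$ CPRs, with all speeds in $[1,c]$.
\begin{enumerate}
\item If $c\le 1+2/m$, then every regular equilibrium is locally exponentially stable.
\item If $m\ge5$ and $c>\dfrac{1+\sin(2\pi/m)}{1-\sin(2\pi/m)}=1+\dfrac{4\pi}{m}+O(m^{-2})$, then some game has a regular equilibrium which is unstable for some choice of speeds in $\{1,c\}$.
\end{enumerate}
\end{theorem}

Small differences in speed are also known to destroy global convergence in socially concave games~\cite[Theorem~4.1]{Ghosh}, although the equilibrium remains locally attracting in those examples.

The unstable games behind Theorems~\ref{main} and~\ref{speeds} use the freedom offered by Assumption~\ref{ass}. Our last result shows that the need for a common forecast is already present in the original model.

\begin{theorem}\label{original}
In each of the following cases there is an original game, with all $a_i=1$ and constant rates of return $\mR_j$, whose equilibrium is regular and unstable.
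\begin{enumerate}
\item Two distinct filters $\varphi,\psi$ are given. Half of the players use the forecast rule of $\varphi$, and the others use that of $\psi$.
\item A filter $\kappa$ is given, and all players use its belief rule.
\end{enumerate}
\end{theorem}

\subsection{Brief outline of the proofs of main results}

A player of Type~II cannot withdraw from one CPR without investing in another, so she transports disturbances. We place many such players around a long ring of CPRs, and consider the drift that they give to a long wave, as a function of $s$. Players may face either way, so every real linear combination of drifts occurs. By Hurwitz's theorem, stability forces each combination to be zero-free in $\HH$ or to vanish identically. Some non-trivial combination of any two drifts vanishes at $s=1$, hence all drifts are proportional. This produces $\varphi$. We then use these players to probe an arbitrary learner and obtain~\eqref{dom}. For Type~II, conservation of the endowment turns~\eqref{dom} into an identity.

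Long directed rings are a known source of instability in consensus networks (see~\cite{Tegling}). Our use of Hurwitz's theorem is in the spirit of the ``same phase'' theorem for polynomials with the half-plane property~\cite{Choe}. Theorem~\ref{speeds} rests on the three lines theorem. For Theorem~\ref{original} we replace the ring by a path, along which loss aversion grows geometrically.

\subsection{Organization}

Section~\ref{sec:foc} treats first order conditions and proves Proposition~\ref{global}. Section~\ref{sec:aux} constructs games with prescribed positions. Theorem~\ref{main} and Corollary~\ref{cor} are proven in Section~\ref{sec:main}, Theorem~\ref{speeds} in Section~\ref{sec:speeds}, and Theorem~\ref{original} in Section~\ref{sec:original}. Section~\ref{sec:end} discusses limitations and open problems.

\section{First order conditions}\label{sec:foc}

The objective defining $r_i(X)$ is jointly continuous and strictly concave in $x$. Hence $r_i$ is single-valued and continuous. A point $x\in C_m$ equals $r_i(X)$ if and only if there is $\lambda\ge0$ with
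\begin{equation}\label{KKT}
g_{ij}(x_j,X_j)\le\lambda\ \text{ for all $j$, with equality if }x_j>0,\qquad \lambda\Big(1-\sum_jx_j\Big)=0 .
\end{equation}

\begin{lemma}\label{kkt}
Best responses are unique. In a profile with load vector $X$, the strategy $\xb_i$ is a best response if and only if $\xb_i=r_i(X)$.
\end{lemma}
\begin{proof}
Let $y=X-\xb_i$. A positive investment in an inactive CPR has negative utility. In an active CPR, an investment of at least $\omega_{ij}-y_j$ is worse than a small positive one. So best responses lie in the set
\[
\{z\in C_m: z_j\le\max\{\omega_{ij}-y_j,0\}\text{ for all }j\},
\]
which is the constraint policy of~\cite{Pelekis}, and they do not attain the upper bound $\omega_{ij}-y_j$ at an active CPR. The utility is continuous and strictly concave on this set. Thus $\xb_i$ is a best response exactly when $x_{ij}=0$ for all $j$ with $X_j\ge\omega_{ij}$, and~\eqref{KKT} holds for the other $j$. When $X_j\ge\omega_{ij}$, we have $g_{ij}(0,X_j)=0$ and $g_{ij}(x,X_j)<0$ for $x>0$. For such $j$, condition~\eqref{KKT} therefore says precisely that $x_{ij}=0$.
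\end{proof}

\begin{lemma}\label{mono}
Let $X,Y\in[0,\infty)^m$ and $S=\{j:X_j>Y_j\}$. Then $\sum_{j\in S}r_{ij}(X)\le\sum_{j\in S}r_{ij}(Y)$.
\end{lemma}
\begin{proof}
Let $x=r_i(X)$ and $y=r_i(Y)$ have multipliers $\lambda$ and $\mu$. We may assume that $x_j>y_j$ for some $j\in S$. Then $\lambda=g_{ij}(x_j,X_j)<g_{ij}(y_j,Y_j)\le\mu$, and so $\sum_k y_k=1$. If $x_k<y_k$ for some $k\notin S$, the same reasoning gives $\mu<\lambda$. Hence $x_k\ge y_k$ outside $S$, and the claim follows from $\sum_kx_k\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{global}]
By Brouwer's theorem, $r=\sum_ir_i$ has a fixed point $X^*\in[0,n]^m$. By Lemma~\ref{kkt}, the strategies $\xb_i^*=r_i(X^*)$ form an equilibrium. Along a solution we have $\dot X=c(r(X)-X)$. Let $S(t)=\{j:X_j(t)>X_j^*\}$ and $V(t)=\sum_j\max\{X_j(t)-X_j^*,0\}$. The function $V$ is Lipschitz, and for almost every $t$ Lemma~\ref{mono} gives
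\[
\dot V=c\sum_{j\in S(t)}\big(r(X)-r(X^*)\big)_j-cV\le -cV .
\]
The same holds for the negative parts, which proves the estimate. Hence $r_i(X(t))\to\xb_i^*$, and~\eqref{fitted} yields $\xb_i(t)\to\xb_i^*$. Every equilibrium is a constant solution, so there is only one.
\end{proof}

For an effective CPR $j$ of a regular position define the positive numbers
\begin{align*}
\alpha_j&=-\partial_xg_{ij}=a(1-a)x_j^{a-2}f_j(x_j)-ax_j^{a-1}f_j'(x_j),\\
\beta_j&=-\partial_Xg_{ij}=-ax_j^{a-1}f_j'(x_j)-x_j^af_j''(x_j).
\end{align*}
A real square matrix is \emph{compartmental} if its off-diagonal entries are non-positive and its column sums are non-negative.

\begin{lemma}\label{linear}
At a regular position the fitted response is $C^1$, and $\xi=-Au$ is the unique vector supported on the effective CPRs for which
\begin{equation}\label{lin}
\alpha_j\xi_j+\beta_ju_j+\ell=0\quad\text{for all effective }j .
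\end{equation}
Here $\ell=0$ for Type~I, while for Type~II the number $\ell$ is determined by $\sum_j\xi_j=0$. The matrix $A$ is compartmental, and the best response has derivative $J=-(I+A)^{-1}A$. For every learner, $N$ is invertible and $G(0)=A$. For Type~II, the columns of $Q$, and hence those of $G(s)$, sum to zero.
\end{lemma}
\begin{proof}
Apply the implicit function theorem to the equalities in~\eqref{KKT}. By regularity the remaining inequalities are strict, so they persist. This gives~\eqref{lin}. For Type~I we get $A=\diag(\beta_j/\alpha_j)$. For Type~II the effective block of $A$ is
\[
\Big(\diag(v)-\frac{vv^{T}}{\sum_j v_j}\Big)\diag(\beta),\qquad v_j=1/\alpha_j ,
\]
and the other entries vanish. In both cases $A$ is compartmental, so $I+A$ is strictly diagonally dominant by columns, and invertible. By Lemma~\ref{kkt}, a best response changes according to $\xi=-A(\xi+\eta)$, which gives $J$.

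The definition of a learner implies $-QM^{-1}B=J$. Since $I+J=(I+A)^{-1}$, we have $\det N=\det M\cdot\det(I+J)\ne0$. At $s=0$ we have $\xi=J(u-\xi)$, that is, $\xi=-Au$. Finally, for Type~II the function $\sum_jH_j$ has a maximum at $w=0$, so its derivative vanishes there.
\end{proof}

\section{Auxiliary games}\label{sec:aux}

Suppose that the players use learners at a regular equilibrium. Let $\Pi_i$ be the $q_i\times m$ matrix that selects the active CPRs of player $i$. The linearized system is
\begin{equation}\label{coupled}
\dot w_i=N_iw_i+B_i\Pi_iu,\qquad u=\sum_k\Pi_k^TQ_kw_k .
\end{equation}
By the identity $\det(I-UV)=\det(I-VU)$, its characteristic polynomial equals
\begin{equation}\label{char}
\prod_i\det(sI-N_i)\cdot\det\Gamma(s),\qquad\text{where}\quad\Gamma(s)=I+\sum_i\Pi_i^TG_i(s)\Pi_i .
\end{equation}

A \emph{dummy} is a player in a regular position of Type~II with only one active CPR. Such positions exist: take $a=1$ and $f(1)+f'(1)>0$. By Lemma~\ref{linear}, a dummy has $A=0$ and $G=0$.

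\begin{lemma}\label{realize}
Let finitely many regular positions be given, each with an injection of its CPRs into $[m]$. There is a game with $m$ CPRs and a regular equilibrium at which the players, apart from $m$ dummies, are in the given positions on the given CPRs.
\end{lemma}
\begin{proof}
Add one dummy on each CPR, and let everybody play the best response of her position. Then all loads are at least $1$. If CPR $j$ is not assigned to player $i$, choose $\mF_{ij}$ with $\omega_{ij}=1/2$. Otherwise let $f$ be the prescribed function and $y=X_j-x_{ij}$, and set $\mF_{ij}(y+z)=f(z)$ for $z\ge0$. Extend $\mF_{ij}''$ to $[0,y]$ as a continuous negative function whose integral has modulus less than $|f'(0)|$, and integrate twice. Then $\mF_{ij}'<0$ on $[0,y]$, so Assumption~\ref{ass} holds. Each player is in the required position and plays her best response.
\end{proof}

A \emph{wiring matrix} is a complex matrix with exactly one non-zero entry, of modulus one, in each row. We write $E^*$ for the conjugate transpose and $e_1,e_2,\dots$ for the standard basis vectors.

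\begin{lemma}\label{ring}
Let $G_1,\dots,G_L$ be transfer matrices of learners, without poles in $\HH$, and let $n_1,\dots,n_L\ge0$ be integers. Let $E_l$ be a $q_l\times p$ wiring matrix with distinct rows, whose non-zero entries are $\nu$-th roots of unity. Then there is a game with $p\nu$ CPRs and a regular equilibrium, played by copies of these learners and by dummies, such that $\Gamma(s)$ is singular at every zero in $\HH$ of
\[
\det\Big(I+\sum_ln_lE_l^*G_l(s)E_l\Big).
\]
By~\eqref{char}, every such zero is an eigenvalue of~\eqref{coupled}.
\end{lemma}
\begin{proof}
Let $\zeta=e^{2\pi\ii/\nu}$ and index the CPRs by $[p]\times\mathbb Z_\nu$. Fix $l$ and write the $j$-th row of $E_l$ as $\zeta^{o_j}e_{k_j}^T$. For each $t\in\mathbb Z_\nu$ take $n_l$ copies of the $l$-th learner, whose $j$-th CPR is $(k_j,t+o_j)$. These CPRs are distinct, so Lemma~\ref{realize} provides a game.

For $v\in\mathbb C^p$ define $\tilde v_{(k,t)}=\zeta^tv_k$. A player $i$ with indices $l,t$ has $\Pi_i\tilde v=\zeta^tE_lv$. Hence the players with index $l$ together contribute
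\[
n_l\sum_{j:\,k_j=k}\zeta^{t-o_j}(G_lE_lv)_j=\zeta^t\,n_l\,(E_l^*G_lE_lv)_k
\]
to the coordinate $(k,t)$ of $\Gamma\tilde v$. Thus a null vector $v$ of the $p\times p$ matrix gives a null vector $\tilde v$ of $\Gamma$.
\end{proof}

We shall use a family of simple positions. Given $\beta_j>\alpha_j>0$ for $j=1,2$, take $a=1$ and functions $f_1,f_2$ with
\[
f_j(\tfrac12)=1+\tfrac12\alpha_j,\qquad f_j'(\tfrac12)=-\alpha_j,\qquad f_j''(\tfrac12)=-2(\beta_j-\alpha_j).
\]
They can be taken quadratic on $[\frac12,\infty)$ and extended to the left as in Lemma~\ref{realize}. We call this position an \emph{edge}. It is regular of Type~II, with $x=(\frac12,\frac12)$, $\lambda=1$, and the given $\alpha_j,\beta_j$. By Lemma~\ref{linear}, every learner for it has
\begin{equation}\label{edge}
G(s)=\begin{pmatrix}\gamma_1(s)&-\gamma_2(s)\\-\gamma_1(s)&\gamma_2(s)\end{pmatrix},\qquad \gamma_j(0)=\frac{\beta_j}{\alpha_1+\alpha_2}.
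\end{equation}
We call $\gamma_1(0),\gamma_2(0)$ the \emph{gains} of the edge. Any two positive numbers with sum larger than $1$ occur as gains: let them be $\beta_1,\beta_2$, and put $\alpha_j=\beta_j/(\beta_1+\beta_2)$. For the wiring matrix $E_\theta=(1,e^{\ii\theta})^T$ we compute
\begin{equation}\label{symbol}
E_\theta^*GE_\theta=\gamma_1(1-e^{-\ii\theta})+\gamma_2(1-e^{\ii\theta})=(\gamma_1+\gamma_2)(1-\cos\theta)+\ii(\gamma_1-\gamma_2)\sin\theta .
\end{equation}

\section{Proof of Theorem~\ref{main}: the common forecast}\label{sec:main}

We first show that the conditions are sufficient. Since $A$ is compartmental, learners of Type~II satisfy~\eqref{dom} as well. For $s\in\HH$ we have $\re(1/\varphi(s))>0$. Hence
\[
\Gamma(s)/\varphi(s)=I/\varphi(s)+\sum_i\Pi_i^T\big(G_i(s)/\varphi(s)\big)\Pi_i
\]
is strictly diagonally dominant by columns, and~\eqref{char} has no zero in $\HH$.

For necessity, let $\mL$ be universally stable. All learners in the next four lemmata belong to $\mL$. Let $\mZ$ be the set of holomorphic functions on $\HH$ that have no zeros or vanish identically. It is closed under multiplication by zero-free holomorphic functions and, by Hurwitz's theorem, under locally uniform limits.

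\begin{lemma}\label{closure}
No learner has a matrix $N$ with an eigenvalue in $\HH$. Moreover, for any finitely many learners, any wiring matrices $E_l$ with $p$ columns and any real $t_l\ge0$,
\[
\det\Big(\sum_lt_lE_l^*G_lE_l\Big)\in\mZ .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{realize}, two copies of a learner can be placed on the same CPRs. If $Nw=sw$ with $w\neq0$, then $(w,-w,0,\dots,0)$ is an eigenvector of~\eqref{coupled} with eigenvalue $s$. So $s\notin\HH$, and all transfer matrices are holomorphic on $\HH$.

If the $E_l$ are as in Lemma~\ref{ring}, then $T^{-p}\det(I+\sum_l\lfloor Tt_l\rfloor E_l^*G_lE_l)$ is zero-free in $\HH$, and we let $T\to\infty$. Every tuple of wiring matrices is a limit of such tuples, since its non-zero entries can be approximated by pairwise distinct roots of unity.
\end{proof}

\begin{lemma}\label{edges}
There is a filter $\varphi$, zero-free in $\HH$, such that $G=\varphi A$ for every learner of an edge with unequal gains.
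\end{lemma}
\begin{proof}
We use the following observation. If $h_1,h_2$ are real rational functions all of whose real linear combinations lie in $\mZ$, then they are linearly dependent over $\mathbb R$. Indeed, some non-trivial real combination vanishes at $s=1$.

Call $d=\gamma_1-\gamma_2$ the \emph{drift} of a learner as in~\eqref{edge}. Fix a reference learner whose drift $d_0$ has $d_0(0)\ne0$, and put $\varphi=d_0/d_0(0)$. This is a filter. Consider any learner of an edge, and let $b_1,b_2\in\mathbb R$.

First apply Lemma~\ref{closure} with $p=1$, wiring this learner by $E_{\eps b_1}$ and the reference learner by $E_{\eps b_2}$. By~\eqref{symbol} the determinant is $\ii\eps(b_1d+b_2d_0)+O(\eps^2)$, locally uniformly in $\HH$. Dividing by $\ii\eps$ and letting $\eps\to0$ gives $b_1d+b_2d_0\in\mZ$. Hence $\varphi$ is zero-free and, by the observation,
\begin{equation}\label{drift}
d=d(0)\,\varphi .
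\end{equation}

Next take $p=2$. Wire the learner by the identity matrix, and two reference learners by $E_{\eps b_1}e_1^T$ and $E_{\eps b_2}e_2^T$. The determinant is
\[
(\gamma_1+\ii\eps b_1d_0)(\gamma_2+\ii\eps b_2d_0)-\gamma_1\gamma_2+O(\eps^2)=\ii\eps\, d_0\,(b_2\gamma_1+b_1\gamma_2)+O(\eps^2).
\]
Hence $b_2\gamma_1+b_1\gamma_2\in\mZ$, and the observation gives $\gamma_1/\gamma_1(0)=\gamma_2/\gamma_2(0)$. If the gains are unequal, this common function is $d/d(0)$, which equals $\varphi$ by~\eqref{drift}.
\end{proof}

\begin{lemma}\label{pr}
For each $\mu\in\HH\setminus\mathbb R$ there are a learner of an edge and an integer $\nu\ge3$ such that $E_\theta^*GE_\theta=\mu\varphi$ for $\theta=2\pi/\nu$. The filter $\varphi$ is positive real.
\end{lemma}
\begin{proof}
Define gains by
\[
\gamma_1(0)+\gamma_2(0)=\frac{\re\mu}{1-\cos\theta},\qquad \gamma_1(0)-\gamma_2(0)=\frac{\im\mu}{\sin\theta}.
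\]
For large $\nu$ they are positive and unequal, and their sum exceeds $1$. The first claim follows from Lemma~\ref{edges} and~\eqref{symbol}. By Lemma~\ref{ring}, $1+\mu\varphi$ has no zero in $\HH$. So the image of $\HH$ under $-1/\varphi$ avoids $\HH\setminus\mathbb R$. This image is open, because $\varphi$ is not constant. Hence it lies in the open left half-plane.
\end{proof}

\begin{lemma}\label{dominance}
Every learner, of either type, satisfies~\eqref{dom}.
\end{lemma}
\begin{proof}
Let the learner have $q$ CPRs and put $W=G/\varphi$. Fix $k\in[q]$, $\mu\in\HH\setminus\mathbb R$, $T>0$, and numbers $\zeta_j$ of modulus one for $j\ne k$. We apply Lemma~\ref{closure}, with $p=q$, to the following terms.
\begin{itemize}
\item The given learner, wired by the identity, contributes $\varphi W$.
\item The learner of Lemma~\ref{pr}, wired by $E_\theta e_k^T$, contributes $\mu\varphi\, e_ke_k^T$.
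\item For each $j\ne k$ take an edge with gains $(R,1)$ and weight $T/R$, wired by the matrix with rows $e_j^T$ and $\bar\zeta_je_k^T$. By Lemma~\ref{edges}, its contribution tends to $T\varphi\,(e_j-\zeta_je_k)e_j^T$ as $R\to\infty$.
\end{itemize}
After division by $\varphi^q$ we obtain
\[
\det\Big(W+\mu e_ke_k^T+T\sum_{j\ne k}(e_j-\zeta_je_k)e_j^T\Big)\in\mZ .
\]
Divide by $T^{q-1}$ and let $T\to\infty$. The limit is the determinant whose $j$-th column is $e_j-\zeta_je_k$ for $j\ne k$, and whose $k$-th column is $We_k+\mu e_k$. Therefore
\[
h:=\mu+W_{kk}+\sum_{j\ne k}\zeta_jW_{jk}\in\mZ .
\]
By taking limits, this holds for all $\mu\in\HH$. Since $W(0)=A$ is compartmental, $\re h(0)>0$. So the rational function $h$ is not identically zero, and thus has no zero in $\HH$. As $\mu\in\HH$ is arbitrary,
\[
\re\Big(W_{kk}(s)+\sum_{j\ne k}\zeta_jW_{jk}(s)\Big)\ge0\qquad\text{for all }s\in\HH .
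\]
Minimizing over the $\zeta_j$ gives~\eqref{dom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
It remains to consider a learner of Type~II. The columns of $W=G/\varphi$ sum to zero, so Lemma~\ref{dominance} gives
\[
-\sum_{j\ne k}\re W_{jk}\ \ge\ \sum_{j\ne k}|W_{jk}|\qquad\text{on }\HH .
\]
Hence every off-diagonal entry of $W$ is real on $\HH$. Being holomorphic, it is constant. The diagonal entries are then constant too, and $W=W(0)=A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Consider an edge and let $\gamma$ be the sum of its gains. Then $A^2=\gamma A$ and $J=-A/(1+\gamma)$. Under a belief rule we have $\xi=\kappa J(u-\xi)$ and $A\xi=\gamma\xi$. It follows that
\[
G=\frac{\kappa}{1+\gamma(1-\kappa)}\,A .
\]
Since $\kappa$ is not constant, the scalar factor depends on $\gamma$. By Theorem~\ref{main} the rule is not universally stable.

Under a gradient rule all edges have the same $\Psi$ and $H$, because they have the same best response and the same marginal utilities there. So there are rational functions $K_1,K_2$, common to all edges and vanishing at infinity, such that
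\[
\xi_1=-\xi_2=-K_1(\alpha_1\xi_1+\beta_1u_1)+K_2(\alpha_2\xi_2+\beta_2u_2).
\]
Thus $\gamma_1=K_1\beta_1/(1+K_1\alpha_1+K_2\alpha_2)$, and $K_1\not\equiv0$ since $\gamma_1(0)>0$. Doubling all $\alpha_j$ and $\beta_j$ changes this function but does not change $A$. Again Theorem~\ref{main} applies.

Finally, let the rule be universally stable, with memoryless learners of Type~II. The state of an edge is one-dimensional, so $\varphi=c/(s+c)$ for some $c>0$. For any learner of Type~II, identify the state space with the tangent space of its face. By Lemma~\ref{linear} this space is the range of $A$. The identity $G=\varphi A$ becomes $(s+c)B=-c(sI-N)A$. Comparing coefficients gives $B=-cA$ and $N=-cI$. So $\dot\xi=-c(\xi+Au)$, which is the linearization of~\eqref{fitted}.
\end{proof}

\section{Proof of Theorem~\ref{speeds}: unequal speeds}\label{sec:speeds}

By Gershgorin's theorem, the eigenvalues of a compartmental matrix have non-negative real parts. In particular its determinant is non-negative. We need to know how far the eigenvalues can turn under complex weights.

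\begin{lemma}\label{sector}
Let $A_1,\dots,A_n$ be compartmental $m\times m$ matrices. Let $z_1,\dots,z_n$ be non-zero complex numbers with $|\arg z_i|\le\delta<\pi/(2m)$. Then every non-zero eigenvalue $\mu$ of $\sum_iz_iA_i$ satisfies $|\arg\mu|\le\pi/2+m\delta$.
\end{lemma}
\begin{proof}
Write $z_i=|z_i|e^{\ii\delta\theta_i}$ with $\theta_i\in[-1,1]$. For $\zeta$ in the strip $|\im\zeta|<\pi/(2m)$ put
\[
L(\zeta)=\sum_i|z_i|e^{\zeta\theta_i}A_i,\qquad \det(tI+L(\zeta))=\sum_{k=0}^m\sigma_k(\zeta)\,t^{m-k}.
\]
The coefficient $\sigma_k$ is the sum of the principal minors of order $k$. Expand each minor by linearity in its columns. Each term is a product of $k$ of the weights $|z_i|e^{\zeta\theta_i}$ and the determinant of a compartmental matrix. Hence each $\sigma_k$ either vanishes identically or has positive real part throughout the strip.

It follows that $L(\zeta)$ has no negative real eigenvalue, and that the number of its non-zero eigenvalues $\mu_k(\zeta)$, counted with multiplicity, is constant. Take the principal logarithm. For each positive integer $p$, the function
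\[
h_p(\zeta)=\sum_k\exp\big(-\ii p\log\mu_k(\zeta)\big)
\]
is holomorphic in the strip, by the residue theorem. Its $k$-th term has modulus $e^{p\arg\mu_k}$. So $|h_p|\le me^{p\pi}$ throughout the strip. On the real axis $L(\zeta)$ is compartmental, and $|h_p|\le me^{p\pi/2}$. Apply Hadamard's three lines theorem on $0\le\im\zeta\le b$ and let $b\uparrow\pi/(2m)$. This gives
\[
|h_p(\ii\delta)|\le m\,e^{p(\pi/2+m\delta)} .
\]
For finitely many complex numbers $v_k$ we have $\limsup_p|\sum_kv_k^p|^{1/p}=\max_k|v_k|$. Therefore $\arg\mu_k(\ii\delta)\le\pi/2+m\delta$ for all $k$. The lower bound follows by complex conjugation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{speeds}]
Extend each $A_i$ by zeros to an $m\times m$ matrix, and let $\varphi_b=b/(s+b)$. The linearization of~\eqref{fitted} is $\dot\xi_i=-c_i(\xi_i+A_iu)$ with $u=\sum_k\xi_k$. So a number $s$ with $\re s\ge0$ is an eigenvalue if and only if $\Gamma(s)=I+\sum_i\varphi_{c_i}(s)A_i$ is singular.

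For the first statement, rescale time so that $c_i=e^{t_i}$ with $e^{|t_i|}\le\sqrt c<1+1/m$. Let $\re s\ge0$; by symmetry we may assume $\im s\ge0$. Put
\[
\chi(t)=\frac\pi2-\arg(1+se^{-t})\in\Big(0,\frac\pi2\Big].
\]
Since $\re(1+se^{-t})\ge1$, we have
\[
|\chi'(t)|=\Big|\im\frac1{1+se^{-t}}\Big|\le\frac1{|1+se^{-t}|}\le\sin\chi(t)\le\chi(t).
\]
Hence the numbers $z_i=(1+s)\varphi_{c_i}(s)$ satisfy
\[
|\arg z_i|=|\chi(t_i)-\chi(0)|\le(\sqrt c-1)\chi(0)=:\delta<\chi(0)/m .
\]
If $\Gamma(s)$ were singular, then $-(1+s)$ would be an eigenvalue of $\sum_iz_iA_i$. Its argument has modulus $\pi/2+\chi(0)>\pi/2+m\delta$, contrary to Lemma~\ref{sector}. So all eigenvalues of the linearization have negative real parts.

For the second statement let $\theta=2\pi/m<\pi/2$. The argument of $\varphi_c/\varphi_1=c(s+1)/(s+c)$ is $0$ at $s=1$. At $s=\ii\sqrt c$ it is $\arcsin\frac{c-1}{c+1}$, which exceeds $\theta$ by hypothesis. So there are $s_0\in\HH$ and $b>0$ with $b\varphi_c(s_0)=e^{\ii\theta}\varphi_1(s_0)$. The function
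\[
h=(1-e^{\ii\theta})\varphi_1+b(1-e^{-\ii\theta})\varphi_c
\]
vanishes at $s_0$ and is not identically zero. Apply Lemma~\ref{ring} with $p=1$ and $\nu=m$ to two edges, both wired by $E_\theta$. The first has gains $(1,T)$ and speed $1$, and the second has gains $(bT,1)$ and speed $c$. By~\eqref{symbol}, the determinant in that lemma, divided by $T$, tends to $h$ as $T\to\infty$. By Hurwitz's theorem it has a zero in $\HH$ for large $T$.
\end{proof}

\section{Proof of Theorem~\ref{original}: the original game}\label{sec:original}

\subsection*{The games}

Let $L$ be a large integer and $n=2L$. Put $a_i=1$, $k_i=10^i$ and $\lambda_i=10^{-i}$ for $i\in[n]$. There are \emph{shared} CPRs $j=0,\dots,L$, with sets of users
\[
U_j=\{2j-1,2j,2j+1,2j+2\}\cap[n].
\]
Each player $i$ also has a \emph{private} CPR, denoted $i'$, with $U_{i'}=\{i\}$. Thus a player $i\in\{2j-1,2j\}$ uses the three CPRs $j-1$, $j$ and $i'$.

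For a CPR $j$ of either kind, with smallest user $i_1$ and largest user $i_2$, define
\[
b_j=5\cdot10^{-i_1},\qquad \pi_j=10^{-i_2-1}b_j,\qquad D_{ij}=b_j-(b_j+k_i)\pi_j-\lambda_i .
\]
For $i\le i_2$ we have $(b_j+k_i)\pi_j\le b_j/5$. Hence $3b_j/5\le D_{ij}\le b_j$ for $i\in U_j$. Given a load $X_j$, put
\[
\sigma_j=\frac1{X_j}\sum_{i\in U_j}\frac{D_{ij}}{b_j+k_i},\qquad x_{ij}=\frac{D_{ij}}{(b_j+k_i)\sigma_j}\quad(i\in U_j),
\]
and $x_{ij}=0$ for $i\notin U_j$, so that $\sum_ix_{ij}=X_j$. We first do this for the shared CPRs, with $X_j=1/4$. We then let $X_{i'}\in(1/2,1)$ be what is left of the endowment of player $i$.

In all cases $\pi_j<3\pi_j\le\sigma_jX_j\le1/18$, and so $\pi_j+\sigma_j<1$. Thus the line through $(X_j,\pi_j)$ with slope $\sigma_j$ passes strictly below $(0,0)$ and $(1,1)$. As $\pi_j>0$, for every $t_j>0$ there is $p_j\in C^2[0,1]$, with $p_j',p_j''>0$ on $[0,1]$, such that
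\[
p_j(0)=0,\quad p_j(1)=1,\quad p_j(X_j)=\pi_j,\quad p_j'(X_j)=\sigma_j,\quad p_j''(X_j)=\sigma_jt_j .
\]
Let $\mR_j=1+b_j$. Then $\mF_{ij}=b_j-(b_j+k_i)p_j$, and we have an original game.

For $i\in U_j$, the marginal utility $\mF_{ij}(X_j)+x_{ij}\mF_{ij}'(X_j)$ equals $\lambda_i$. For $i<i_1$ we have $0<\mF_{ij}(X_j)<b_j<\lambda_i$, and for $i>i_2$ we have $\mF_{ij}(X_j)<0$. So $(x_{ij})$ is a regular equilibrium, and all players are of Type~II. For $i\in U_j$,
\[
\alpha_{ij}=(b_j+k_i)\sigma_j,\qquad \beta_{ij}=\alpha_{ij}+t_jD_{ij}.
\]
We take $t_j=T\tau_j$, where $T$ is large and $\tau_j=1$ for the shared CPRs. The numbers $\tau_{i'}>0$ will be chosen below.

\subsection*{The limiting equations}

In the first case of the theorem, let $\varphi_i=\varphi$ for odd $i$ and $\varphi_i=\psi$ for even $i$. The responses are $\xi_i=-\varphi_i(s)A_iu$. In the second case they are $\xi_i=\kappa(s)J_i(u-\xi_i)$. In both cases, a non-zero solution with $u=\sum_i\xi_i$ and $s\in\HH$ gives an eigenvector with eigenvalue $s$, since the filters have no poles in $\HH$. By Lemma~\ref{linear}, and provided $\varphi_i(s)\neq0$ in the first case, the responses are described by $\sum_j\xi_{ij}=0$ together with
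\[
\frac{\alpha_{ij}}{\varphi_i}\,\xi_{ij}+\beta_{ij}u_j+\ell_i=0,\qquad\text{respectively}\qquad \big(\alpha_{ij}+(1-\kappa)\beta_{ij}\big)\xi_{ij}+\kappa\beta_{ij}u_j+\ell_i=0 .
\]
Here and below only pairs with $i\in U_j$ occur.

Put $v_j=T\tau_ju_j$. In the first case let $s=\zeta$ and $z_{ij}=\alpha_{ij}/\varphi_i(\zeta)$. In the second case write $1-\kappa(s)=\kappa_0s^h+O(s^{h+1})$ with $\kappa_0\ne0$ and $h\geq 1$, and let
\[
s=\zeta T^{-1/h},\qquad z_{ij}=\alpha_{ij}+\kappa_0\zeta^h\tau_jD_{ij}.
\]
Given the other equations, $u_0=\sum_i\xi_{i0}$ is equivalent to $\sum_jv_j/\tau_j=0$, and we replace it by the latter. We obtain a square linear system in $(\xi,\ell,v)$. As $T\to\infty$ its coefficients converge, locally uniformly in $\zeta$ away from poles, to those of
\begin{gather}
z_{ij}\xi_{ij}+D_{ij}v_j+\ell_i=0,\qquad \sum_j\xi_{ij}=0,\qquad \sum_i\xi_{ij}=0\quad(j\ne0),\label{limit1}\\
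\sum_jv_j/\tau_j=0 .\label{limit2}
\end{gather}
The determinant $\Delta(\zeta)$ of this system is a rational function. By Hurwitz's theorem it suffices to choose $L$ and the $\tau_{i'}$ so that $\Delta$ has a zero in $\HH$ and $\Delta\not\equiv0$.

We solve~\eqref{limit1}. Its last two families of equations are equivalent to
\[
\xi_{ii'}=0,\qquad \xi_{i,j-1}=-\xi_{ij},\qquad \xi_{2j-1,j}+\xi_{2j,j}=0
\]
for $j\in[L]$ and $i\in\{2j-1,2j\}$. For such $i$ put $Z_i=z_{i,j-1}+z_{ij}$. The first family then gives
\[
Z_i\xi_{ij}=D_{i,j-1}v_{j-1}-D_{ij}v_j,\qquad D_{ii'}v_{i'}=-\ell_i=\frac{z_{ij}D_{i,j-1}v_{j-1}+z_{i,j-1}D_{ij}v_j}{Z_i}.
\]
Hence $v_j=\rho_jv_{j-1}$ and $v_{i'}=\theta_iv_{j-1}$, where
\begin{equation}\label{ratios}
\rho_j=\frac{\sum_{i\in\{2j-1,2j\}}D_{i,j-1}/Z_i}{\sum_{i\in\{2j-1,2j\}}D_{ij}/Z_i},\qquad \theta_i=\frac{z_{ij}D_{i,j-1}+z_{i,j-1}D_{ij}\rho_j}{Z_iD_{ii'}} .
\end{equation}
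Whenever these expressions are defined, the solutions of~\eqref{limit1} form a line, parametrized by $v_0$. The rational functions $\rho_j$ and $\theta_i$ do not depend on the $\tau_{i'}$, and they are positive at $\zeta=0$. At $\zeta=0$, equation~\eqref{limit2} therefore forces $v_0=0$. So $\Delta(0)\ne0$ for every choice of the $\tau_{i'}$.

\subsection*{Winding along the path}

For $2\le j\le L-1$ the quantities in~\eqref{ratios} do not depend on $L$, and we let $j\to\infty$. If $i$ is the $l$-th smallest of the four users of the shared CPR $j$, then
\[
\frac{D_{ij}}{b_j}\to d_l:=1-10^{l-5}-\frac{10^{1-l}}5,\qquad \frac{\alpha_{ij}}{b_j}\to10^lK,\qquad\text{where } K=4\sum_{k=1}^4 10^{-k}d_k .
\]
Explicitly, $(d_1,d_2,d_3,d_4)=(0.7999,\,0.979,\,0.988,\,0.8998)$. Also $b_{j-1}=100b_j$ and $D_{2j,(2j)'}/b_j\to0.07$. Players $2j-1$ and $2j$ are the third and fourth users of CPR $j-1$, and the first and second users of CPR $j$. With $K'=100010K$, the pair $(Z_{2j-1},Z_{2j})/b_j$ therefore tends to
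\[
(Y_1,Y_2)=\big(K'/\varphi,\ 10K'/\psi\big)
\]
in the first case, and to
\[
(Y_1,Y_2)=\big(K'+\kappa_0\zeta^h(100d_3+d_1),\ 10K'+\kappa_0\zeta^h(100d_4+d_2)\big)
\]
in the second. In both cases $Y_1/Y_2$ is not constant. Substituting the limits in~\eqref{ratios} gives rational functions $\rho$ and $\theta$, in place of $\rho_j$ and $\theta_{2j}$, which are positive at $0$. We have
\[
\rho=100\,\frac{d_3Y_2+d_4Y_1}{d_1Y_2+d_2Y_1},
\]
which is not constant, because $d_2d_3\ne d_1d_4$.

Choose $\zeta_0\in\HH$ with $\rho(\zeta_0)\notin\mathbb R$. Such points form a non-empty open set. So we may also avoid the zeros and poles of the filters, and of all numerators and denominators in~\eqref{ratios}, for every $L$ and in the limit. These form a countable set, since all these rational functions are finite and non-zero at $0$.

Take the solution of~\eqref{limit1} at $\zeta_0$ with $v_0=1$. For $2\leq j\le L-2$ the ratios
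\[
\frac{v_{(2j+2)'}}{v_{(2j)'}}=\frac{\theta_{2j+2}}{\theta_{2j}}\,\rho_j
\]
do not depend on $L$, and they tend to the non-real number $\rho(\zeta_0)$. From some index on, the numbers $v_{(2j)'}$ thus turn around the origin in a fixed direction, by angles bounded away from $0$ and $\pi$. For large $L$, the numbers $v_{i'}$ lie in no closed half-plane bounded by a line through $0$. Every complex number is then a combination of them with strictly positive coefficients. In particular, there are $\tau_{i'}>0$ with
\[
\sum_{i\in[n]}v_{i'}/\tau_{i'}=-\sum_{j=0}^Lv_j .
\]
This is~\eqref{limit2}. Hence $\Delta(\zeta_0)=0$, and Theorem~\ref{original} follows. \qed

\section{Concluding remarks and conjectures}\label{sec:end}

The exact identity in Theorem~\ref{main} needs CPRs that can hold arbitrarily many copies of a player. It would be false if only original games were tested. Indeed, let each player follow~\eqref{fitted} with a speed, depending on her position, so close to $1$ that $|c_i-1|\cdot\|A_ie_k\|_1\le x_{ik}$ for all $k$. On $\HH$ we have $|(1+s)\varphi_{c_i}-1|\le|c_i-1|$. In an original game the equilibrium loads are less than $1$, so $(1+s)\Gamma(s)$ is strictly diagonally dominant by columns. Thus deviations that are small compared with a player's own investment are harmless there. Theorem~\ref{original} shows that a fixed difference between filters is not.

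Our results concern continuous time. For simultaneous updates in rounds with step size $h$, an eigenvalue $s\in\HH$ becomes $1+hs$, whose modulus exceeds one. In particular, take the game of Theorem~\ref{original}(2) with $\kappa=1/(s+1)$. If in each round all players move a fraction $h$ of the way to their best responses, then its equilibrium is unstable for every $h\in(0,1]$. We make no claim about players who move one at a time.

Theorem~\ref{main} determines a stable rule only to first order. We expect that global convergence determines more.

\begin{conjecture}
Suppose that a smooth memoryless dynamics, in which the velocity of a player depends only on her investment and her current position, converges to the equilibrium from every starting point in every game. Then near each regular position of Type~II it coincides, on the face of the best response, with~\eqref{fitted} for one common speed.
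\end{conjecture}

Finally, let $c(m)$ be the supremum of all $c$ such that speeds in $[1,c]$ never make a regular equilibrium with $m$ CPRs unstable under~\eqref{fitted}. Theorem~\ref{speeds} gives $2\le m(c(m)-1)\le4\pi+o(1)$.

\begin{conjecture}
The sequence $m(c(m)-1)$ converges as $m\to\infty$.
\end{conjecture}

\end{document}
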